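# Near-Linear Lower Bounds for Evaluation with Attribute Costs and a Conditional Distribution Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the evaluation of a known Boolean function when observing an attribute has a cost, and the input distribution is arbitrary and available through an exact conditional distribution oracle. Kaplan, Kushilevitz and Mansour gave a 4-approximation for the OR of all $n$ attributes, and an $n$-approximation for any function. We show that the second bound is nearly optimal for functions only slightly more complicated than the first. Our lower bounds are unconditional. They hold for randomized algorithms with unlimited computation and quasi-polynomially many oracle queries.

**A clause with side attributes:** If the clause contains half of the attributes and all costs are 1, then an adaptive algorithm can be forced to pay $n/\mathrm{polylog}(n)$ times the cost of the best decision tree.

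**Read-once DNF:** If the terms have size at most two and the costs are arbitrary, then an algorithm that outputs an evaluation order can be forced to pay $n^{1-o(1)}$ times the cost of the best order. In particular, the 4-approximation that Kaplan et al. state for read-once DNF does not exist in this model.

**Adaptivity against a fixed order:** In contrast, for read-once DNF an adaptive algorithm comes within $4+\epsilon$ of the best order, using polynomially many queries and exponential time.

## 1 Introduction

When the attributes of an input are correlated, an observation has two uses. It may help to certify the value of the target function, and it may indicate what to observe next. This paper asks how well an algorithm can exploit correlations when it may look up any conditional probability.

Consider a clinic that must find which of several infections a patient carries. Each infection has a confirming test. There are also general measurements, such as temperature and blood counts, which confirm nothing but may suggest which test to run. The clinic has a perfect statistical model of its patients. Can it use the model to decide which measurements to take?

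Alternatively, suppose that each infection is confirmed by a cheap screening followed by an expensive culture, and that the clinic wants a fixed protocol. The expected cost of checking an infection now depends on which other infections have been ruled out. Can the model be used to order the checks?

Without the general measurements or the screenings, a greedy rule is within a factor of 4 of optimal [9]. We show that either addition raises the best achievable factor to nearly the number of tests.

### 1.1 Our Model and Notation

We work in the offline model of [9]. There are $n$ Boolean attributes with costs $c_i>0$, and the input is drawn from a distribution $D$. The target $f$ is a nonconstant monotone read-once DNF, that is, an OR of ANDs (*terms*) over disjoint sets of attributes. It is a *clause* if all terms have size one. An attribute that appears in no term is a *side attribute*. An evaluation ends when the observed values force the value of $f$ on all of $\{0,1\}^n$.

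Let $\mathrm{OPT}_{\rm tree}$ be the least expected cost of a decision tree for $f$. A *permutation* observes attributes in a fixed order, skipping those that no longer influence $f$. Let $\mathrm{OPT}_{\rm perm}$ be the least expected cost of a permutation.

A *subcube* is the event that some attributes take given values. The oracle of [9] returns $\Pr[f=1\mid\rho]$ for a subcube $\rho$. We allow a stronger oracle. Partition the attributes into groups, one for each term and one for each side attribute. A *box* is an event that restricts each group to a given set of assignments. A *query* returns the exact probability of a box.

Both $\rho$ and $\rho\cap\{f=0\}$ are boxes, so two queries simulate the oracle of [9]. A permutation observes an attribute of a term exactly when the earlier attributes of that term are 1 and no term completed earlier is true. This event is also a box. Hence $n$ queries give the exact expected cost of any permutation.

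A *$Q$-query evaluator* is a randomized algorithm that knows $f$ and the costs. It evaluates $f$ on one input drawn from $D$, interleaving its observations with at most $Q$ queries, including any preprocessing. It pays only for observations. Probabilities are real numbers, and algorithms are arbitrary measurable procedures. Logarithms are to base 2.

### 1.2 Our Results

1. **A clause with side attributes** (Theorem 2.1). Suppose that the costs are 1 and the clause omits $d$ attributes, where $2\le d\le n/2$. For $Q\ge n$, every $Q$-query evaluator has ratio
$$\Omega\left(\frac{d}{\log^3Q\,\log^4d}\right)$$
against $\mathrm{OPT}_{\rm tree}$. Ratio $d+4$ is achievable with $O(n^2)$ queries.

2. **Ordering a read-once DNF** (Theorem 3.1). For $Q\ge n$, every algorithm that makes $Q$ queries and outputs a permutation has ratio at least
$$n\cdot2^{-10\sqrt{\log n\,\log\log Q}}$$
against $\mathrm{OPT}_{\rm perm}$, for large $n$. The terms have size at most two, and the ratio between the largest and smallest costs is superpolynomial. Sorting by cost achieves ratio $n$ with no queries [9, Theorem 3.2]. Thus even $2^{n^{o(1)}}$ queries do not improve the exponent.

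3. **Adaptivity against a fixed order** (Theorem 4.1). For every read-once DNF, an evaluator achieves $(4+\epsilon)\mathrm{OPT}_{\rm perm}$ with $\mathrm{poly}(n,1/\epsilon,\log(c_{\max}/c_{\min}))$ queries and exponential time. So the first bound needs the decision tree benchmark, and the second needs the output to be a permutation.

### 1.3 Related work

The greedy 4-approximation for a clause [9, Theorem 2.3] extends the analysis of Min-Sum Set Cover by Feige, Lovász and Tetali [4]; see also [10]. It competes with the best permutation. This is also the best decision tree if the clause contains all attributes or if $D$ is a product distribution. Our first result concerns the remaining case.

Theorem 2.6(2) of [9] states that the 4-approximation extends to the best permutation for a read-once DNF under any distribution. This statement is still quoted, for example in [5], and our second result refutes it in the oracle model. One may restrict attention to permutations that keep each term contiguous [9, Lemma 2.5]. However, a term cannot then be treated as a single attribute, since the cost of evaluating it is correlated with the values of other terms. The statement of [9] for product distributions is unaffected.

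The closest earlier oracle lower bound we know is due to Jiang, Garnett and Moseley [7]. They prove a ratio of $\Omega(n^{0.16})$ for adaptively finding a prescribed number of true attributes. The idea of encoding the location of the true attributes in a secret set of other attributes comes from that line of work [7, 8]. Our bound is for a different target function, and its exponent is the largest possible. Ghuge, Moondra and Singh [5] give non-adaptive algorithms for threshold and matroid functions under arbitrary correlations, with unit costs.

Chawla et al. [2] observe that fully adaptive search cannot be approximated within a sublinear factor from *samples*. In their example a few known coordinates point to the answer through an arbitrary table. A conditional oracle defeats that example, since one can observe the coordinates and then ask for the table entry. We also use a random table, and our main task is to hide its address coordinates from exact queries. For search with feedback over an explicitly listed distribution, see [1].

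We borrow several other tools. The pruning in Section 2.3 follows the outlier removal idea of Dunagan and Vempala [3]. Section 3 uses the hidden set method familiar from value oracle lower bounds [12], and its construction imitates AND/OR precedence constraints [6]. Section 4 combines standard doubling with sampling over all permutations, as in [2].

**Organization:** Section 2 treats clauses, Section 3 treats read-once DNF, and Section 4 gives the adaptive algorithm. Appendix A contains a concentration inequality. Parameters are local to each section.

## 2 A Clause with Side Attributes

In this section all costs are 1 and $f$ is the OR of $n-d$ attributes.

For the upper bound, observe all $d$ side attributes and then run the greedy algorithm on the conditional distribution. Once the side attributes are fixed, the best decision tree is a permutation. The expected cost is therefore at most $d+4\,\mathrm{OPT}_{\rm tree}\le(d+4)\mathrm{OPT}_{\rm tree}$. The next theorem shows that this is nearly optimal.

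**Theorem 2.1.** *There is a constant $c>0$ such that the following holds for all $d\ge2$, $n\ge2d$ and $Q\ge n$. For every $Q$-query evaluator there is a distribution on which its expected cost is at least*
$$\frac{c\,d}{\log^3Q\,\log^4d}\cdot\mathrm{OPT}_{\rm tree}.$$

Exactly one attribute of the clause will be 1. The side attributes give noisy hints about its location. Interpreting a hint requires only a few secret coordinates of a string, but without knowing which ones, the evaluator must observe a constant fraction of the string.

### 2.1 The hard distribution

Set
$$q=Q^3,\qquad s=\lceil6\log q\rceil,\qquad a=\lceil180\log q\rceil,$$
$$r=\lfloor\log d\rfloor,\qquad m=2^r,\qquad J=\lceil64a\ln d\rceil,\qquad B=rJ.$$
Every evaluator has ratio at least 1. By taking $c$ small, we may therefore assume that $d$, and hence $q$, is sufficiently large and that $d\ge10Ba$.

Let $k$ be the largest multiple of 32 with $B(2k+1)\le d$, and let $N=2^{k/16}$. Then
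$$a\le\frac{d}{4B}\le k\le q,\qquad N\ge q^{11}.$$

We use points $u_1,\dots,u_N\in\{0,1\}^{2k}$, whose coordinates are divided into two halves of size $k$. For a subcube $\rho\subseteq\{0,1\}^{2k}$, let $\mathbf 1_\rho\in\mathbb R^N$ indicate the points in $\rho$, and let $N(\rho)$ be their number. Call $\rho$ *shallow* if it fixes at most $k/32$ coordinates.

A *key* is a pair $(A,S)$, where $A$ consists of $a$ coordinates of the first half and $S$ consists of $s$ coordinates of the second half. Let $\chi_S(u)=(-1)^{\sum_{i\in S}u(i)}$. Write $p\sim p'$ if $u_p$ and $u_{p'}$ agree on $A$. The key defines an $N\times N$ matrix
$$M_{pp'}=\chi_S(u_p)\chi_S(u_{p'})\,\mathbf 1[p\sim p'].$$
The following lemma, proved in Section 2.3, says that $M$ usually acts like the identity on the span of any $q$ subcubes.

**Lemma 2.2.** *The points can be chosen so that:*

1. *Any two of them agree on at most $3k/4$ coordinates of each half.*
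2. *Every shallow subcube has $N(\rho)\ge\sqrt N/2$.*
3. *For any subcubes $\rho_1,\dots,\rho_q$, with probability at least $1-1/q$ over a uniform key, every $v$ in the span of $\mathbf 1_{\rho_1},\dots,\mathbf 1_{\rho_q}$ satisfies*
$$\left|v^TMv-\|v\|^2\right|\le q^{-2}\|v\|^2.$$

Fix such points; the evaluator may know them. Draw a uniform key and independent standard Gaussians $Z_\alpha$ for $\alpha\in\{0,1\}^a$. Define
$$g_p=\chi_S(u_p)\,Z_{u_p|_A},\qquad G(\rho)=\langle\mathbf 1_\rho,g\rangle,\qquad \sigma=\frac1{2\sqrt a}.$$
Given the key, $g$ is a centered Gaussian vector with covariance $M$. Call the draw *valid* if all $|Z_\alpha|\le1/\sigma$ and $\frac1N\sum_p|g_p|\ge1/2$.

A valid draw defines a distribution $D_g$ as follows.

- Name $m$ attributes of the clause $z_t$, for $t\in\{\pm1\}^r$. Choose $t$ uniformly. Set $z_t=1$ and set all other attributes of the clause to 0.
- Form $B$ blocks of $2k+1$ side attributes, indexed by $(i,j)\in[r]\times[J]$. Given $t$, the blocks are independent. Block $(i,j)$ holds $u_p$ for a uniform $p\in[N]$, and a sign $y\in\{\pm1\}$ with $E[y\mid p,t]=\sigma t_ig_p$.
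- Set the remaining side attributes to 0.

**Lemma 2.3.** *The draw is valid with probability at least $1-2/q$. For a valid draw, $\mathrm{OPT}_{\rm tree}\le3Ba$.*

*Proof.* The first validity condition fails with probability at most $2^{a+1}e^{-2a}\le1/q$. For every key, $\frac1N\sum_p|g_p|$ has mean $\sqrt{2/\pi}>0.79$, and $g_p,g_{p'}$ are independent unless $p\sim p'$. By Lemma 2.2(1), the variance of this average over the whole draw is at most $1/N+(3/4)^a$. By Chebyshev's inequality, the second condition also fails with probability at most $1/q$.

Consider a tree that observes $y$ and the coordinates in $A\cup S$ in every block. These determine $g_p$. The vote $y\cdot\mathrm{sign}(g_p)$ of block $(i,j)$ has correlation at least $\sigma/2$ with $t_i$. By Hoeffding's inequality, the majority of the $J$ votes for $t_i$ is wrong with probability at most $e^{-J\sigma^2/8}\le d^{-2}$.

The tree then observes the predicted $z_t$, and if it is 0, observes the other $m-1$ candidates. Its expected cost is at most $B(a+s+1)+1+rm/d^2\le3Ba$. □

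### 2.2 The analysis of the evaluator

Call a subcube *revealing* if it is shallow and $|G(\rho)|>N(\rho)/q$. We show that revealing subcubes are hard to find.

**Lemma 2.4.** *Suppose that a randomized algorithm adaptively asks for at most $q$ values $G(\rho)$. Over its coins and the draw of $g$, the probability that it asks about a revealing subcube is at most $7/q$.*

*Proof.* Fix the coins. If $\mathbf 1_\rho$ is in the span of earlier questions, then the answer is determined by earlier answers. At the end of the run, add questions about single points until the span has dimension exactly $q$.

Apply Gram–Schmidt to the linearly independent questions, in order, to obtain $e_1,\dots,e_q$. Put $w_i=\langle e_i,g\rangle$. Then $e_i$ is a function of $w_1,\dots,w_{i-1}$, and each $w\in\mathbb R^q$ determines a complete run. Let $F\subseteq\mathbb R^q$ be the set of runs that ask about a revealing subcube.

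First consider a reference experiment in which $g$ has covariance $I$. Then $w$ is a standard Gaussian vector. By Lemma 2.2(2), a given shallow subcube is revealing with probability at most
$$2e^{-N(\rho)/(2q^2)}\le2e^{-q^3/4}.$$
There are at most $3^{2k}\le9^q$ subcubes, so $F$ has probability at most $1/q$. By Chebyshev's inequality, $\|w\|^2>2q$ with probability at most $2/q$. Hence
$$U=\{w\notin F:\|w\|^2\le2q\}$$
has reference probability at least $1-3/q$.

Now return to the actual experiment and fix a key. Let $\Sigma(w)$ be the $q\times q$ matrix with entries $e_i^TMe_j$. Given $w_1,\dots,w_{i-1}$, the law of $g$ is the Gaussian conditioned on the equations $\langle e_j,g\rangle=w_j$ for $j<i$, just as if these directions had been fixed in advance. Multiplying the conditional densities shows that, wherever $\Sigma(w)$ is positive definite, $w$ has density $\varphi_{\Sigma(w)}(w)$. Here $\varphi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$.

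Fix $w\in U$. This fixes the subcubes. By Lemma 2.2(3), for at least a $1-1/q$ fraction of the keys, all eigenvalues of $\Sigma(w)$ lie in $[1-q^{-2},1+q^{-2}]$. For these keys,
$$\frac{\varphi_{\Sigma(w)}(w)}{\varphi_I(w)}\ge(1+q^{-2})^{-q/2}\,e^{-q^{-2}\|w\|^2}\ge1-\frac3q.$$
Average over keys and integrate over $U$. The actual probability of $U$ is at least $(1-1/q)(1-3/q)^2\ge1-7/q$. □

*Proof of Theorem 2.1.* Given $t$, the probability that the string in block $(i,j)$ lies in $\rho$ is $N(\rho)/N$. The probability that it lies in $\rho$ and the sign equals $y$ is
$$\frac{N(\rho)+\sigma y\,t_i\,G(\rho)}{2N}.\tag{1}$$
For a clause, every nonempty box is a subcube. Since the blocks are independent given $t$, a query to $D_g$ can be answered from $B$ values of $G$, one per block.

Let $T=k/32$, and simulate the evaluator for its first $T$ observations. To generate an observation, query the subcube observed so far and its extension by the next attribute, and sample from the resulting conditional probability. For a valid draw this is an exact simulation. For an invalid draw we use the same formulas, and stop if the simulation cannot continue. We ask for at most $B(Q+2T)\le q$ values of $G$, so Lemma 2.4 applies.

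Fix a valid draw. Consider a step before which no 1 has been seen in the clause, and at which no block's observed subcube is revealing. All these subcubes are shallow. At least $m-T$ values of $t$ remain possible, and by (1) their posterior probabilities differ by a factor of at most
$$\left(\frac{1+1/q}{1-1/q}\right)^B\le2.$$
Thus the next observation finds $z_t$ with probability at most $2/(m-T)$.

The simulation asks about each block's observed subcube before every observation. Also $T\le d/64\le m/32$. Therefore the probability that the draw is valid and $z_t$ is found within $T$ observations is at most
$$\frac7q+\frac{2T}{m-T}\le\frac7q+\frac2{31}.$$
By Lemma 2.3, there is a valid draw for which $z_t$ is found within $T$ observations with probability at most $1/2$. The evaluator cannot stop before finding $z_t$, so its expected cost is at least $T/2\ge d/(256B)$. Its ratio is at least $d/(768B^2a)$. The theorem follows since $a=O(\log Q)$ and $B=O(\log Q\log^2d)$. □

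**Remark.** Pair each side attribute with a new attribute that is always 0, and add the pair to $f$ as a term. This gives the same bound for a read-once DNF with unit costs and terms of size at most two that depends on all of its attributes.

### 2.3 The analysis of the point set

The difficulty in Lemma 2.2(3) is that linear combinations of subcubes can concentrate on a few points. We isolate a small set of points that can carry such concentration. We then use the randomness of $A$ for this set, and concentration of measure for the other points.

*Proof of Lemma 2.2.* Choose the points independently and uniformly. Part 1 fails with probability at most $N^2e^{-k/8}=o(1)$, by Hoeffding's inequality. A shallow subcube contains at least $\sqrt N$ points in expectation, so part 2 fails with probability at most $3^{2k}e^{-\sqrt N/8}=o(1)$.

Call a subcube *wide* if it fixes at most $3k/4$ coordinates of the second half. A *configuration* consists of:

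- wide subcubes $\rho_1,\dots,\rho_q$, with repetitions allowed;
- a set $P\subseteq[N]$ with $|P|\le q$;
- a set $S$ of $s$ coordinates of the second half, such that each $\rho_i$ leaves some coordinate of $S$ free.

Fix a configuration, and condition on the coordinates outside $S$ of all points. In Steps 1 and 2, expectations are over the coordinates in $S$. Let $\phi_p\in\{0,1\}^q$ indicate which subcubes contain $u_p$, and put
$$\psi_p=\chi_S(u_p)\phi_p,\qquad\Gamma_p=E[\psi_p\psi_p^T].$$
The vectors $\psi_p$ are independent. They have mean zero, because every $\rho_i$ leaves a coordinate of $S$ free. The matrices $2^s\Gamma_p$ have integer entries.

*Step 1: pruning.* Start with $L=[N]\setminus P$. For the current $L$, define
$$\Gamma=\sum_{p\in L}\Gamma_p,\qquad\lambda_p=\mathrm{tr}(\Gamma^+\Gamma_p)\quad(p\in L),$$
where $\Gamma^+$ is the pseudoinverse. While some $\lambda_p>q^{-20}$, remove the first such $p$ from $L$ and recompute.

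At most $q$ removals lower the rank of $\Gamma$. Any other removal multiplies the product of its nonzero eigenvalues by
$$\det\left(I-(\Gamma^+)^{1/2}\Gamma_p(\Gamma^+)^{1/2}\right)\le e^{-\lambda_p}.$$
For $2^s\Gamma$ this product is a positive integer, since up to sign it is a coefficient of the characteristic polynomial. It is also at most $(2^sNq)^q\le e^{3q^2}$. So there are at most $3q^{22}$ rank-preserving removals at each positive rank.

From now on $L$, $\Gamma$ and $\lambda_p$ denote the final values, and $H=[N]\setminus L$. We have
$$|H|\le2q+3q^{23},\qquad\sum_{p\in L}\lambda_p\le q,\qquad\lambda_p\le q^{-20},\qquad\Gamma_p\preceq\lambda_p\Gamma\quad(p\in L).$$
Set $\omega_p=\lambda_p$ on $L$ and $\omega_p=1$ on $H$, so that $\sum_p\omega_p\le4q^{23}$. Call $A$ *good* for the configuration if
$$W(A):=\sum_{p\ne p',\ p\sim p'}\omega_p\omega_{p'}\le q^{-24}.$$
Goodness is determined by the coordinates on which we conditioned. If $A$ is good, then no two members of $H$ are equivalent under $\sim$.

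*Step 2: concentration.* Fix a good $A$. For $\theta\in\mathbb R^q$ with $\theta^T\Gamma\theta=1$, write $\xi_p=\langle\theta,\psi_p\rangle$ for $p\in L$. Then $E\xi_p^2\le\lambda_p$. Since $u_p$ has $2^s$ equally likely values, we always have $\xi_p^2\le b_p^2:=2^s\lambda_p$. Consider
$$F_1=\sum_{p\in L}\xi_p^2,\qquad F_2=\sum_{\substack{p,p'\in L\\p\ne p',\ p\sim p'}}\xi_p\xi_{p'},\qquad F_3=\sum_{h\in H}\Big(\sum_{p\in L,\ p\sim h}\xi_p\Big)^2.$$
We bound their means and their parameters $\Lambda$ in Lemma A.2, using $2^s\le2q^6$.

- $F_1$ has mean 1, and $\Lambda\le2^s(\sum_p\lambda_p^2)^{1/2}\le2q^{-7/2}$.
- $F_2$ has mean 0, and $\Lambda\le2^sW(A)^{1/2}\le2q^{-6}$.
- In $F_3$, each $p\in L$ appears for at most one $h$, and the values $\lambda_p$ of those that appear sum to at most $W(A)$. So the mean is at most $q^{-24}$, and $\Lambda\le2^sW(A)\le2q^{-18}$.

Apply Lemma A.2 with $\eta=q^3$. Except with probability $6\cdot9^qe^{-c_0q^3}$, all such $\theta$ satisfy
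$$F_1\ge1/2,\qquad|F_2|\le4q^{-3},\qquad F_3\le5q^{-15}.\tag{2}$$
The number of choices of a configuration and a set $A$ is at most $3^{2kq}(N+1)^q4^k=e^{O(q^2)}$. Remove the conditioning and take a union bound. We obtain points that satisfy parts 1 and 2, and satisfy (2) for every configuration and every $A$ that is good for it. Fix these points.

*Step 3: arbitrary subcubes.* Take any $q$ subcubes. By part 1, a subcube that is not wide contains at most one point. Let $P$ consist of the indices of these points. Keep the wide subcubes, and pad their list to length $q$ with the whole cube.

A random $S$ fails to complete a configuration with probability at most $q(3/4)^s\le1/(2q)$. Given a configuration, the weights $\omega_p$ do not depend on $A$. So by part 1,
$$E_A[W(A)]\le16q^{46}(3/4)^a\le16q^{-28}.$$
By Markov's inequality, $A$ fails to be good with probability at most $1/(2q)$.

Suppose that neither failure occurs, and let $v$ be in the span of the original subcubes. There is a $\theta$ with $v_p=\langle\theta,\phi_p\rangle$ for all $p\in L$. If $\theta^T\Gamma\theta=0$, then $v$ vanishes on $L$. Since no two members of $H$ are equivalent, $v^TMv=\|v\|^2$ in this case.

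Otherwise, scale $v$ and $\theta$ so that $\theta^T\Gamma\theta=1$. Then $\|v\|^2\ge F_1\ge1/2$, and
$$v^TMv-\|v\|^2=F_2+2\sum_{h\in H}\chi_S(u_h)v_h\sum_{p\in L,\ p\sim h}\xi_p.$$
By Cauchy–Schwarz and (2), its absolute value is at most $|F_2|+2\|v\|\sqrt{F_3}\le q^{-2}\|v\|^2$. □

## 3 Read-Once DNF

We now require the algorithm to output a permutation, and compare it only with the best permutation.

**Theorem 3.1.** *Let $n$ be sufficiently large and $Q\ge n$. There is a read-once DNF on $n$ attributes, with terms of size at most two and positive costs, such that the following holds. For every randomized algorithm that makes at most $Q$ queries and outputs a permutation, there is a distribution on which, with probability at least $1-1/Q$, the expected cost of the output is at least*
$$n\cdot2^{-10\sqrt{\log n\,\log\log Q}}\cdot\mathrm{OPT}_{\rm perm}.$$

We construct a distribution $D_0$ under which every permutation is expensive, and distributions $D_S$ under which some permutation is cheap. Any fixed query will have exactly the same answer under $D_0$ and almost all $D_S$.

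Let $\lambda=\log n$ and $\kappa=\log\log Q\ge\log\lambda$. The theorem is trivial if $\kappa\ge\lambda/100$, so assume that $10\kappa<\sqrt{\lambda\kappa}<\lambda/10$. Let $w=2^{\lceil\sqrt{\lambda\kappa}\rceil}$, and let $h$ be the largest integer with $w^{h+3}\le n$. Set
$$N=w^h,\qquad s=\lceil10\log Q\rceil,\qquad K=N^22^w,\qquad L=h\log K.$$
For large $n$ we have $1\le h\le\sqrt{\lambda/\kappa}$, $\ 2s\le2^{2\kappa}\le w$, and $w\ge\lambda^{10}$. Consequently,
$$2^h\le w,\qquad(2s)^h\le w^2,\qquad L\le\lambda(w+2\lambda)\le w^2,\qquad N>n/w^4.\tag{3}$$

### 3.1 Hiding a small hitting set

Identify subsets $R\subseteq[w]$ with points of $\{0,1\}^w$. Let $\mu_0$ be uniform on the sets of size at least $w/2$, each of which has probability $\beta\ge2^{-w}$. For disjoint sets $S_1,S_2\subseteq[w]$ of size $s$, write $S=(S_1,S_2)$ and define $\mu_S=\mu_0+\Delta$, where
$$\Delta(R)=-\beta\,(-1)^{|R\cap S_2|}\;\mathbf 1\big[R\cap S_1=\emptyset\ \text{ and }\ |R\setminus S_2|\ge w/2\big].$$

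**Lemma 3.2.** *The function $\mu_S$ is a probability distribution, and every set in its support meets $S_1\cup S_2$. For a fixed subcube $\rho$ and a uniform $S$,*
$$\Pr_S[\mu_S(\rho)\ne\mu_0(\rho)]\le(3/4)^s.$$

*Proof.* If $\Delta(R)\ne0$, then $\mu_0(R)=\beta$, so $\mu_S\ge0$. Toggling an element of $S_2$ negates $\Delta$. Hence $\Delta$ sums to zero on every subcube that leaves an element of $S_2$ free, including the whole cube. If $R$ misses $S_1\cup S_2$, then $\Delta(R)=-\mu_0(R)$.

Let $\rho$ require $O\subseteq R$ and $Z\cap R=\emptyset$. If $|Z|>w/2$, then $\Delta$ vanishes on $\rho$. If $|O|\ge w/4$, then $\Delta$ vanishes on $\rho$ unless $S_1\cap O=\emptyset$, which has probability at most $(3/4)^s$. In the remaining case $|O\cup Z|<3w/4$. Then $\Delta$ sums to zero on $\rho$ unless $S_2\subseteq O\cup Z$, which also has probability at most $(3/4)^s$. □

### 3.2 The formula and the distributions

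Each of the following terms has two attributes: a *guard* of cost $1/n$ and a *body*.

- There is a term for each node of a complete $w$-ary tree of height $h$, which has $N$ leaves. The body of a node at height $i$ costs $K^i$.
- For $j=0,\dots,L-1$ there are $N$ further terms, called *level $j$*, whose bodies cost $2^j$.

The root has body cost $K^h=2^L$, and we regard it as the only term of level $L$. We regard the leaves as level $-1$. By (3), we have used at most $2(L+2)N\le w^3N\le n$ attributes. Each remaining attribute is a padding term of cost 1 that is always 0.

A term is *off* if both of its attributes are 0, *true* if both are 1, and a *trap* if its guard is 1 and its body is 0. Given a distribution $\mu$ on subsets of $[w]$, we generate an input by choosing one of the following scenarios with probability proportional to its weight. Terms not mentioned are off.

- **Node scenarios.** Each internal node $v$, of height $i$, has a scenario of weight $1/(NK^{i-1})$. The term $v$ is a trap, and the children of $v$ indexed by $R\sim\mu$ are true.
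- **Level scenarios.** Each $j\in\{0,\dots,L\}$ has a scenario of weight $2^{-j}$. One uniformly chosen term of level $j$ is true, and all terms of level $j-1$ are traps.

Let $D_0$ and $D_S$ be the distributions obtained from $\mu_0$ and $\mu_S$. The total weight is at most 3 and does not depend on $\mu$. The *weighted cost* of a permutation is its expected cost multiplied by this total.

### 3.3 The analysis of the construction

**Lemma 3.3.** *Under $D_0$, every permutation has weighted cost at least $N/(8w)$.*

*Proof.* Order the terms by the positions of their bodies. If a trap precedes all true terms, then its body is observed, wherever the guards are placed.

Suppose that an internal node $v$ of height $i$ precedes at least $w/2$ of its children. In the scenario of $v$, exactly these children are true with probability at least $2^{-w}$. The weighted cost is then at least $K^i2^{-w}/(NK^{i-1})=N$.

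We may therefore assume that every internal node follows more than $w/2$ of its children. By induction on the height, the root follows at least $(w/2)^h$ leaves.

For $0\le j<L$, let $p_j$ be the position of the $(N/2)$-th term of level $j$. Let $p_L$ be the position of the root. In level scenario $j$, the true term has position at least $p_j$ with probability at least $1/2$.

If $p_{j-1}<p_j$ for some $j\ge1$, then this scenario contributes at least
$$2^{-j}\cdot\frac12\cdot\frac N2\cdot2^{j-1}=\frac N8.$$
Otherwise $p_0>p_L$. Then level scenario 0 contributes at least $\frac12(w/2)^h\ge N/(2w)$. □

**Lemma 3.4.** *Under every $D_S$, some permutation has weighted cost at most $3w^2$.*

*Proof.* Mark the root, and recursively mark the children indexed by $S_1\cup S_2$ of every marked node. List the marked nodes by increasing height. Follow them by levels $L-1,\dots,0$, then the unmarked nodes by increasing height, and finally the padding. Place each guard just before its body.

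The guards contribute at most 3, and the body of an off term is never observed.

In the scenario of a node $v$, a true child precedes $v$. For marked $v$ this follows from Lemma 3.2, and for unmarked $v$ all children precede it. So exactly one body is observed, and the scenario contributes $1/N$. There are fewer than $N$ node scenarios.

In level scenario $j\ge1$, the true term precedes all traps, so its body contributes 1. In level scenario 0, we observe the bodies of the $(2s)^h$ marked leaves and of one true term. The total is at most $(2s)^h+L+5\le3w^2$. □

*Proof of Theorem 3.1.* Fix a box. In a node scenario, each child is off or true according to one coordinate of $R$, and all other terms are fixed. The box therefore restricts $R$ to a subcube or to the empty set. Level scenarios do not depend on $\mu$. By Lemma 3.2, the box has different probabilities under $D_0$ and $D_S$ for at most an $N(3/4)^s\le Q^{-3}$ fraction of the choices of $S$.

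Fix the coins of the algorithm, run it on $D_0$, and let $\pi$ be its output. Consider its queries together with the $n$ boxes that determine the expected cost of $\pi$. Except with probability $(Q+n)Q^{-3}\le1/Q$ over $S$, all of them have the same probabilities under $D_S$. In that case the algorithm also outputs $\pi$ on $D_S$, and $\pi$ has the same expected cost under both distributions. By Lemmas 3.3 and 3.4, its ratio under $D_S$ is at least
$$\frac{N}{24w^3}\ge\frac n{w^8}\ge n\cdot2^{-10\sqrt{\lambda\kappa}}.$$
Averaging over the coins gives a single $S$ for which this happens with probability at least $1-1/Q$. □

**Remark.** Each cost has $O(n)$ bits, so the instance has polynomial description length. A superpolynomial ratio between costs is necessary for a query lower bound of this kind. If $c_{\max}/c_{\min}$ is polynomial, then polynomially many samples estimate the costs of all $n!$ permutations to small relative error.

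## 4 Adaptivity Against a Fixed Order

The construction of Section 3 hides its structure in rare events. An adaptive evaluator can wait until it has observed such an event, and then study the conditional distribution.

**Theorem 4.1.** *For every $\epsilon\in(0,1]$ there is an evaluator whose expected cost is at most $(4+\epsilon)\mathrm{OPT}_{\rm perm}$ for every read-once DNF and every distribution. It makes $\mathrm{poly}(n,1/\epsilon,\log(c_{\max}/c_{\min}))$ queries, and searches over all $n!$ permutations.*

*Proof.* Let $\delta=\epsilon/10$ and $B_j=2^jc_{\min}$. The evaluator runs in stages $j=0,\dots,J$, where $J$ is the first index with $B_J\ge\sum_ic_i$.

In stage $j$, it draws $O(\delta^{-2}n\log(2n))$ samples from $D$ conditioned on its observations so far. A sample is generated one attribute at a time with $O(n)$ queries. It chooses a permutation whose cost exceeds $B_j$ on as few samples as possible. By Hoeffding's inequality and a union bound over permutations, the conditional probability that this permutation exceeds $B_j$ is, in expectation, within $\delta$ of the minimum.

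The evaluator runs this permutation from its beginning, and stops before the permutation's accumulated cost would exceed $B_j$. It ends if $f$ is determined, which always happens by stage $J$.

Let $X$ be the cost of an optimal permutation on the input. Let $p_j$ be the probability that the evaluator has not ended after stage $j$, with $p_{-1}=1$. Averaging over the histories that reach stage $j$ gives
$$p_j\le\Pr[X>B_j]+\delta p_{j-1}.$$
The expected cost is at most $C=\sum_{j=0}^JB_jp_{j-1}$, and
$$C=B_0+2\sum_{j=0}^{J-1}B_jp_j\le E\Big[B_0+2\sum_{j:B_j<X}B_j\Big]+2\delta C\le4E[X]+2\delta C.$$
The last step sums a geometric series and uses $X\ge B_0$. Hence $C\le4E[X]/(1-2\delta)\le(4+\epsilon)\mathrm{OPT}_{\rm perm}$. □

We do not know whether a constant ratio against $\mathrm{OPT}_{\rm perm}$ is achievable by an adaptive evaluator in polynomial time.

## References

[1] S. Chawla, E. Gergatsouli, J. McMahan, and C. Tzamos. Approximating Pandora's box with correlations. arXiv:2108.12976, 2021.

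[2] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: Learning and approximation. In *FOCS*, 2020.

[3] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 68(2):335–373, 2004.

[4] U. Feige, L. Lovász, and P. Tetali. Approximating min-sum set cover. In *APPROX*, 94–107, 2002.

[5] R. Ghuge, J. Moondra, and M. Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.

[6] M. Goldwasser and R. Motwani. Intractability of assembly sequencing: Unit disks in the plane. In *WADS*, 1997.

[7] S. Jiang, R. Garnett, and B. Moseley. Cost effective active search. In *NeurIPS*, 2019.

[8] S. Jiang, G. Malkomes, G. Converse, A. Shofner, B. Moseley, and R. Garnett. Efficient nonmyopic active search. In *ICML*, 2017.

[9] H. Kaplan, E. Kushilevitz, and Y. Mansour. Learning with attribute costs. In *STOC*, 2005.

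[10] K. Munagala, S. Babu, R. Motwani, and J. Widom. The pipelined set cover problem. In *ICDT*, 2005.

[11] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[12] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 40(6):1715–1737, 2011.

## A Concentration of quadratic forms

Section 2.3 uses the Hanson–Wright inequality for bounded variables.

**Theorem A.1** ([11, Theorem 1.1]). *There is a constant $c_0>0$ such that the following holds. If $X$ has independent mean-zero coordinates in $[-1,1]$, then for every real square matrix $R$ and every $t\ge0$,*
$$\Pr\big[|X^TRX-E[X^TRX]|>t\big]\le2\exp\left(-c_0\min\left\{\frac{t^2}{\|R\|_F^2},\frac t{\|R\|_{\rm op}}\right\}\right).$$

**Lemma A.2.** *Let $\psi_p$ be finitely many independent, finitely supported, mean-zero random vectors in $\mathbb R^q$. Let $\Gamma=\sum_pE[\psi_p\psi_p^T]$ and $\Theta=\{\theta:\theta^T\Gamma\theta=1\}$. Suppose that $|\langle\theta,\psi_p\rangle|\le b_p$ always holds for $\theta\in\Theta$. For a real matrix $K$, put*
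$$F(\theta)=\sum_{p,p'}K_{pp'}\langle\theta,\psi_p\rangle\langle\theta,\psi_{p'}\rangle,\qquad\Lambda^2=\sum_{p,p'}K_{pp'}^2b_p^2b_{p'}^2.$$
*Then for $\eta\ge1$, with probability at least $1-2\cdot9^qe^{-c_0\eta}$, every $\theta\in\Theta$ satisfies $|F(\theta)-EF(\theta)|\le2\eta\Lambda$.*

*Proof.* Discard the indices with $b_p=0$. For a fixed $\theta\in\Theta$, apply Theorem A.1 with $X_p=\langle\theta,\psi_p\rangle/b_p$ and $R_{pp'}=K_{pp'}b_pb_{p'}$. Both norms of $R$ are at most $\Lambda$. So the deviation exceeds $\eta\Lambda$ with probability at most $2e^{-c_0\eta}$.

The vectors $\psi_p$ lie in the range of $\Gamma$, so we may restrict $\theta$ to this range, with the inner product defined by $\Gamma$. Its unit sphere has a $1/4$-net of size at most $9^q$. The maximum absolute value of a quadratic form on the sphere is at most twice its maximum absolute value on such a net. Since $F-EF$ is a quadratic form in $\theta$, a union bound over the net proves the lemma. □
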